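# Zero-Sum Games at the Scale of Their Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that solve a zero-sum game through matrix-vector products usually pay for the largest payoff in the matrix, even if equilibrium strategies rarely or never meet it. We determine the best possible rate in terms of the payoffs that they do meet. Let $\sigma_r$ be the largest $L_r$ distance between the value of the game and the payoff of an equilibrium strategy against a pure reply. We give a randomized algorithm that reaches a suboptimality gap of $\tilde O(\sigma_r/t^{2-1/r})$ after $t$ products, for all $r\in[1,2]$ at once. It needs no information about scales or signs, and the largest payoff enters only through logarithms. We prove a matching lower bound for every such $r$, valid for randomized algorithms. For the multiscale games of Pérez-Ortiz and Koolen, who conjectured the rate $\sigma_{\rm real}/t$ for their method, ours attains $\tilde O(\sigma_{\rm real}/t^{3/2})$.

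## 1 Introduction

Computing equilibria of zero-sum games is a basic use of online learning [Freund and Schapire, 1999]. The standard methods access the payoff matrix only by multiplying it with vectors. When the payoffs share a range $[-\sigma_{\max},\sigma_{\max}]$, optimistic learners reach a gap of order $\sigma_{\max}/t$ after $t$ products [Rakhlin and Sridharan, 2013]. Recent centralized methods reach $\sigma_{\max}/t^{3/2}$, up to logarithms [Karmarkar et al., 2026].

These guarantees say little when payoffs have very different sizes. A single large entry spoils them, even if it lies in a row that should never be played. Pérez-Ortiz and Koolen [2022, Appendix A] therefore asked for methods governed by the scale relevant to the equilibrium. There are several obstacles. The relevant scale depends on the solution, which is unknown. Products hide the sizes of entries, because positive and negative payoffs cancel. Finally, actions with large payoffs cannot just be discarded, since the equilibrium may need each of them with small probability. We are led to ask: *how many products does it take to solve a game, measured by the payoffs that its equilibrium strategies are exposed to?*

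We settle this question, up to logarithms, for every moment of those payoffs between the first and the second. Our algorithm, MUSCUT (multiscale cuts), learns a scale for each action as it goes and uses the scales in a multiscale entropy. A bounded first moment gives the rate $1/t$, a bounded second moment gives $1/t^{3/2}$, and each moment in between has its own optimal exponent.

**Games through products.** The matrix $A\in\mathbb R^{K\times M}$ holds the losses of the row player. Its value is $v_*$, and $\sigma_{\max}=\max_{ij}|A_{ij}|$. We write $\mathcal P(K)$ for the simplex on $K$ actions. The suboptimality gap of $(p,q)\in\mathcal P(K)\times\mathcal P(M)$ is

$$\mathrm{gap}(p,q)=\max_j(A^\intercal p)_j-\min_i(Aq)_i .$$

An algorithm knows $K$ and $M$ and may adaptively request *products* $Ax$ or $A^\intercal x$. Its cost is the number of products.

**Existing results.** Nemirovski [2004] and Nesterov [2005] reach gap $\varepsilon$ with $\tilde O(\sigma_{\max}/\varepsilon)$ products. Tsuchiya et al. [2026] give learning dynamics that adapt to an unknown overall payoff range. Karmarkar et al. [2025, 2026] lowered the exponent of $\sigma_{\max}/\varepsilon$ to $8/9$ and then to $2/3$. The latter matches the lower bound of Kornowski and Shamir [2025] for deterministic algorithms.

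Pérez-Ortiz and Koolen [2022] assume known ranges with $|A_{ij}|\le\min\{\sigma^{\rm row}_i,\sigma^{\rm col}_j\}$, and call $\sigma_{\rm real}$ the largest range of an action in the support of the equilibrium. They prove the asymptotic rate $\sigma_{\rm real}/\sqrt t$. Their Conjecture A.4 is that the optimistic version of their algorithm MUSCADA achieves $\sigma_{\rm real}/t$.

For nonnegative matrices, polynomial dependence on the largest entry is avoided by width-independent solvers for packing and covering programs [Luby and Nisan, 1993, Young, 2001, Allen-Zhu and Orecchia, 2019]. Diakonikolas and Kornowski [2026] obtain relative error $\varepsilon$ in $\tilde O(1/\varepsilon)$ iterations, with a nearly matching lower bound. Sherman [2017] obtains a $1/t$ rate for signed matrices when one player is confined to a known box, at a scale set by that box.

### 1.1 Main results

**The relevant scale.** We let one player follow an equilibrium strategy and the other reply with any action. We then measure how far the resulting random payoff is from the value.

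**Definition 1.1** (Equilibrium scale)**.** For $r\ge1$, let $\sigma_r$ be the minimum over equilibria $(p_*,q_*)$ of

$$\max\Big\{\max_j\Big(\sum_i p_{*,i}|A_{ij}-v_*|^r\Big)^{1/r},\ \max_i\Big(\sum_j q_{*,j}|A_{ij}-v_*|^r\Big)^{1/r}\Big\}.$$

In a multiscale game, $\sigma_1\le\sigma_2\le2\sigma_{\rm real}$. These inequalities can be very loose. For the $K\times K$ identity matrix, $\sigma_{\rm real}\geq 1$ while $\sigma_r$ is of order $K^{-1/r}$.

**Upper bound.** The next theorem is our main result.

**Theorem 1.2.** *There is a randomized algorithm that takes only $K$, $M$, $\varepsilon>0$ and $\beta\in(0,1)$ as input and has the following property. For every $A\in\mathbb R^{K\times M}$, with probability at least $1-\beta$, it returns a pair with gap at most $\varepsilon$ after*

$$O\Big(\Lambda^{10}\min_{1\le r\le2}\big(1+\sigma_r/\varepsilon\big)^{\frac r{2r-1}}\Big)\quad\text{products},\qquad\text{where }\ \Lambda=\ln\frac{2KM(1+\sigma_{\max}/\varepsilon)}{\beta}.$$

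The case $r=2$ replaces $\sigma_{\max}$ by $\sigma_2$ in the bound of Karmarkar et al. [2026]. The case $r=1$ gives a width-independent $1/t$ rate for matrices with arbitrary, unknown signs. For multiscale games we obtain the following.

**Corollary 1.3.** *Every multiscale game can be solved to gap $\varepsilon$ with $O(\Lambda^{10}(1+\sigma_{\rm real}/\varepsilon)^{2/3})$ products, with probability at least $1-\beta$ and without knowledge of the ranges.*

**Lower bound.** One family of games shows that all the exponents in Theorem 1.2 are optimal.

**Theorem 1.4.** *For every $t\ge1$ there is a random game with $K=M=O(t^9)$ such that the following holds. If a randomized algorithm makes at most $t$ products and returns $(\hat p,\hat q)$, then, with probability at least $3/4$,*

$$\sigma_{\max}\le2,\qquad \sigma_r\le\frac{10}{(t+2)^{1/r}}\ \text{ for all }r\in[1,2],\qquad\mathrm{gap}(\hat p,\hat q)>\frac1{4(t+2)^2}.$$

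*In particular, the gap exceeds $\sigma_r/(40(t+2)^{2-1/r})$.*

For these games, this accuracy and constant $\beta$, we have $\Lambda=O(\ln(t+2))$. The two theorems therefore match up to logarithmic factors.

**Outline.** Section 2 presents MUSCUT and derives Theorem 1.2. Section 3 constructs the games of Theorem 1.4. Section 4 comments on computation, and Section 5 on the scope of the results. The lemmas are proved in the appendices.

## 2 The MUSCUT Algorithm

MUSCUT solves a normalized problem for one player. We describe this problem, explain the design, and then reduce Theorem 1.2 to it.

**Notation.** Inequalities, maxima and minima of vectors are coordinatewise, and $0/0=0$. Constants hidden by $O(\cdot)$ are universal. For nonnegative vectors, the weighted squared Hellinger distance is

$$H_s(p,p')=\sum_i s_i\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2 .$$

**The normalized problem.** Fix $r\in[1,2]$ and $\delta\in(0,1/100]$. Let $B$ be a matrix with $B_{ij}\ge|A_{ij}|^r$, and suppose that some $p_*\in\mathcal P(K)$ satisfies

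$$A^\intercal p_*\le0\qquad\text{and}\qquad B^\intercal p_*\le1.\tag{1}$$

We look for $\hat p\in\mathcal P(K)$ that nearly satisfies the first inequality. We are given $N\ge\max\{1000,K,M,1/\delta,\max_{ij}B_{ij}\}$, and we set

$$L=\ln N,\qquad\kappa=144,\qquad W=1+160\kappa^3L,\qquad\tau=\delta^{2-1/r}.$$

**Probing the scales.** We access $B$ only approximately. For $y\ge0$, a *probe* returns a vector $\widehat{By}$ with $By/\kappa\le\widehat{By}\le By$. Probes of $B^\intercal$ are defined in the same way. The stable sketches of Indyk [2006] implement probes with signed products.

**Lemma 2.1.** *If $B_{ij}=|A_{ij}|^r$, a probe can be implemented with $O(\ln(2KM/\beta))$ products and failure probability at most $\beta$.*

Until the proof of Theorem 1.2, we assume that all probes succeed. We use them in the following variant of the packing algorithm of Luby and Nisan [1993].

**Lemma 2.2.** *Let $E$ be a matrix with at most $N^4$ rows and columns, accessed by probes. Let the entries of $E$, of a value vector $c$ and of a cap vector $\bar x$ lie in $[0,N^4]$. With $O(L^2)$ probes, a procedure $\mathrm{Price}(E,c,\bar x)$ returns $0\le x\le\bar x$ and $y\ge0$ such that*

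*(a) $E^\intercal x\le W$;*

*(b) for every $i$, either $x_i=\bar x_i$ or $(Ey)_i\ge c_i$;*

*(c) $\kappa\|y\|_1\le\frac14\langle x,\min\{c,Ey\}\rangle+N^{-3}$.*

**Cuts and centers.** MUSCUT keeps two shrinking polytopes. The first, $\mathcal S\subseteq\mathcal P(K)$, always contains $p_*$. The second, $\mathcal T\subseteq\mathcal P(M)$, holds the column strategies that beat all row strategies tried so far by a margin. When $\mathcal T$ is empty, a mixture of those row strategies solves the problem.

For $y\ge0$, the *scale cut for $y$* adds the constraint $\langle p,\widehat{By}\rangle\le\|y\|_1$ to $\mathcal S$. By (1), $p_*$ satisfies this constraint. Every $p$ that satisfies it also satisfies

$$\langle p,By\rangle\le\kappa\|y\|_1.\tag{2}$$

As in totally corrective boosting [Warmuth et al., 2006], each round is centered at minimizers $p_t,q_t$ of an entropy over the two polytopes. We use the multiscale entropy of Bubeck et al. [2019], which is also the regularizer of MUSCADA:

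$$D_s(p)=\sum_i s_i\phi(p_i),\qquad\phi(z)=z\ln(z/u)-z+u\ge0,\qquad u=N^{-4}.$$

The column player uses unit scales. The row player uses scales $s_t$ of order $1+BQ_t$, where $Q_t=\max_{t'\le t}q_{t'}$. A row is thus expensive if it has large payoffs against columns that have received weight.

**The local game.** Each round aims to cut away a Hellinger ball around one of the centers. This is a cutting-plane use of the ball oracles of Carmon et al. [2020].

We first trim $p_t$ to a vector $\tilde p$ with $B^\intercal\tilde p\le W$. A displacement within a ball then splits into a *core*, which raises no coordinate by more than a constant factor, and a nonnegative *spike* of small mass. The cores lie in

$$\mathcal X=\Big\{a:-\tilde p\le a\le3\tilde p,\ \sum_i\frac{s_{t,i}a_i^2}{\tilde p_i}\le9\delta\Big\},\qquad\mathcal Y=\Big\{b:-q_t\le b\le3q_t,\ \sum_j\frac{b_j^2}{q_{t,j}}\le9\delta\Big\}.$$

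Spikes matter only through their payoff against the opposing center. For the cores, we must solve the game $\Gamma(a,b)=(\tilde p+a)^\intercal A(q_t+b)$ on $\mathcal X\times\mathcal Y$. We use a model $\hat A$ of the matrix and the game

$$\hat\Gamma(a,b)=\Gamma(a,b)-a^\intercal(A-\hat A)b,$$

which is known once $Aq_t$ and $A^\intercal\tilde p$ are. If its solution fails in the true game, we correct the model. The idea of charging such failures to a Frobenius norm is due to Karmarkar et al. [2025]; Jiang et al. [2023] learn Hessian models in a related way. Figure 1 gives the full algorithm.

---

**Initialization:** $\mathcal S=\mathcal P(K)$, $\mathcal T=\mathcal P(M)$, $Q_0=0$, $s_0=\mathbf 1$, and $G=\Omega=0\in\mathbb R^{K\times M}$. The model is always $\hat A_{ij}=G_{ij}/\Omega_{ij}$.

For $t=1,2,\dots$, while $\mathcal T\ne\emptyset$ (give up if $\mathcal S=\emptyset$):

1. **Center.** Set, in this order,
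$$q_t=\operatorname*{arg\,min}_{\mathcal T}D_{\mathbf 1},\quad Q_t=\max\{Q_{t-1},q_t\},\quad s_t=\max\{s_{t-1},\mathbf 1+\kappa\widehat{BQ_t}\},\quad p_t=\operatorname*{arg\,min}_{\mathcal S}D_{s_t}.$$

2. **Trim.** Let $(x,y)=\mathrm{Price}(B,s_t,p_t)$ and make the scale cut for $y$. Set $\tilde p_i=p_{t,i}$ if $x_i=p_{t,i}$, and $\tilde p_i=0$ otherwise. If $\langle s_t,p_t-\tilde p\rangle>16\delta$, end the round.

3. **Spikes.** Query $Aq_t$ and $A^\intercal\tilde p$. Let $h^\circ$ maximize $\tilde p^\intercal Ah$ over $h\in\{0,4\delta e_1,\dots,4\delta e_M\}$. Let $c=\max\{-Aq_t,0\}$, and let $E$ be $B$ with the extra column $s_t/(36\delta)$. Compute $(x',(y',y_0'))=\mathrm{Price}(E,c,N^4\mathbf 1)$ and set $g_i^\circ=x_i'\mathbf 1\{c_i>0\}$. Make the scale cuts for $y'$ and $h^\circ$.

4. **Cores.** Set $\Omega_{ij}\leftarrow\max\{\Omega_{ij},\tilde p_iq_{t,j}/s_{t,i}\}$. Then repeat:
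   - Find a saddle point $(a^\circ,b^\circ)$ of $\hat\Gamma$ on $\mathcal X\times\mathcal Y$. Query $A^\intercal a^\circ$ and $Ab^\circ$.
   - Find $(a,b)\in\mathcal X\times\mathcal Y$ maximizing $\Gamma(a^\circ,b)-\Gamma(a,b^\circ)$. If the maximum is at most $36W\tau$, leave the loop.
   - Otherwise make a *correction*: $G\leftarrow G+\frac{\tau}{18\delta^2}U$, where $U=a^\circ b^\intercal-a(b^\circ)^\intercal$.

5. **Cut.** Let $p_t^\circ=\tilde p+a^\circ+g^\circ$ and $q_t^\circ=q_t+b^\circ+h^\circ$. Query $A^\intercal p_t^\circ$ and $Aq_t^\circ$. Add the constraint $p^\intercal Aq_t^\circ\le0$ to $\mathcal S$ and the constraint $(p_t^\circ)^\intercal Aq\ge400W\tau$ to $\mathcal T$.

**Output:** $\hat p=\check p/\|\check p\|_1$, where $\check p$ minimizes $\max_j(A^\intercal p)_j$ over the convex hull of the $p_t^\circ$.

Figure 1: MUSCUT

---

The scales are nondecreasing in $t$ and satisfy

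$$\mathbf 1+BQ_t\le s_t\le\mathbf 1+\kappa BQ_t\le N^3.\tag{3}$$

Together with $|A_{ij}|\le N$, this shows that both calls to Price meet the conditions of Lemma 2.2. Since $q_t^\circ\ge0$, no cut removes $p_*$.

**Every round makes progress.** The first part of the analysis shows that the cuts are deep.

**Lemma 2.3.** *At the end of round $t$, every $(p,q)\in\mathcal S\times\mathcal T$ satisfies $H_{s_t}(p,p_t)>\delta$ or $H_{\mathbf 1}(q,q_t)>\delta$.*

**The centers visit little of the matrix.** The scales and the model must serve all past centers. We therefore need the running maxima $Q_t$ and $P_t=\max_{t'\le t}p_{t'}$ to have small mass. This holds because the polytopes are nested, so that the potentials $\Phi_t=D_{s_t}(p_t)$ and $\Psi_t=D_{\mathbf 1}(q_t)$ control the distance between any two centers.

**Lemma 2.4.** *For $t<t'$, we have $H_{s_t}(p_t,p_{t'})\le2(\Phi_{t'}-\Phi_t)$ and $H_{\mathbf 1}(q_t,q_{t'})\le2(\Psi_{t'}-\Psi_t)$. Moreover,*

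$$\|P_t\|_1\le2+4\lceil\log_2t\rceil^2\Phi_t\qquad\text{and}\qquad\|Q_t\|_1\le2+4\lceil\log_2t\rceil^2\Psi_t.$$

**Corrections are rare.** Entries larger than $\delta^{-1/r}$ change the interaction between two cores by only $\tilde O(\tau)$, so the model need not learn them. The remaining entries have a small weighted Frobenius norm. This balance determines the exponent in $\tau$.

**Lemma 2.5.** *At most $3L\|P_t\|_1/\delta$ corrections are made in the first $t$ rounds.*

**Proposition 2.6.** *Under (1), MUSCUT stops after $O(L^7/\delta)$ products and $O(L^6/\delta)$ probes. Its output satisfies $A^\intercal\hat p\le800W\tau$.*

*Proof.* Suppose that round $t$ is started. On $[0,1]$ we have $\phi(z)\le4Lz+u$. Hence $\Psi_t\le4L+1$, and Lemma 2.4 gives $\|Q_t\|_1=O(L\ln^2(2t))$. By (1) and (3),

$$\Phi_t\le D_{s_t}(p_*)\le4L(1+\kappa\|Q_t\|_1)+1=O(L^2\ln^2(2t)).$$

By Lemmas 2.3 and 2.4, $\Phi_t+\Psi_t\ge(t-1)\delta/2$. Since $1/\delta\le N$, it follows that $\ln(2t)=O(L)$, and then that $t=O(L^4/\delta)$.

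Consequently $\Phi_t=O(L^4)$ and $\|P_t\|_1=O(L^6)$. Lemma 2.5 allows $O(L^7/\delta)$ corrections, each costing two products. Apart from these, a round uses $O(1)$ products and $O(L^2)$ probes.

At termination, every $q\in\mathcal P(M)$ has $(p_t^\circ)^\intercal Aq<400W\tau$ for some $t$. The minimax theorem gives $A^\intercal\check p\le400W\tau$. Each $p_t^\circ$ is nonnegative, and by Cauchy–Schwarz its mass is at least

$$\|\tilde p\|_1-\|a^\circ\|_1\ge1-16\delta-3\sqrt\delta\ge1/2.$$

Normalization therefore loses at most a factor of two. □

*Proof of Theorem 1.2.* We implement the $n$th probe by Lemma 2.1 with failure probability $\beta/(2n^2)$. With probability at least $1-\beta$ all probes succeed, and we work on that event.

A first probe, with $r=1$ and $y=\mathbf 1$, yields a number $\bar\sigma\in[\sigma_{\max},\kappa M\sigma_{\max}]$. Set $N=N_0KM(1+\bar\sigma/\varepsilon)^3$, where $N_0$ is a large universal constant. Then $L=O(\Lambda)$.

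We keep a pair $(\hat p,\hat q)$, initially arbitrary, and improve it in stages until its gap $\Delta$ is at most $\varepsilon$. In a stage, let $v$ be the midpoint of $[\min_i(A\hat q)_i,\max_j(A^\intercal\hat p)_j]$. This interval contains $v_*$. For $k=7,8,\dots,\lfloor\log_2N\rfloor$ in turn, and for each $\check r$ in the grid of spacing $1/\lceil L\rceil$ on $[1,2]$, put

$$\delta=2^{-k},\qquad\sigma=\frac{\Delta}{3200W\delta^{2-1/\check r}},\qquad A'=\frac{A-v\mathbf 1\mathbf 1^\intercal}{\sigma}.$$

Run MUSCUT with exponent $\check r$ on $A'$ and on $-(A')^\intercal$. In each run, $B$ consists of the $\check r$th powers of the absolute entries. These are at most $(1+6400W\bar\sigma/\varepsilon)^2\le N$, by the choice of $N_0$.

Abort any run that exceeds the budget of Proposition 2.6, and check each output with one product. The stage ends when replacing $\hat p$ or $\hat q$ by an output lowers the gap to at most $3\Delta/4$.

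Fix $r\in[1,2]$ and write $X=(1+\sigma_r/\varepsilon)^{r/(2r-1)}$. Let $k\ge7$ be minimal with

$$2^{k(2-1/r)}\ge3200\,\mathrm e\,W(1+\sigma_r/\varepsilon).$$

Then $2^k=O(LX)$, and $2^k\le N$ by the choice of $N_0$. Let $\check r$ be the largest grid point not exceeding $r$. Since $\delta\ge1/N$, we have $\delta^{2-1/\check r}\le\mathrm e\,\delta^{2-1/r}$. For these parameters, therefore,

$$\sigma\ge\Delta(1+\sigma_r/\varepsilon)\ge|v-v_*|+\sigma_{\check r}.$$

If $v\ge v_*$, Minkowski's inequality shows that $A'$ satisfies (1). Proposition 2.6 then returns a row strategy $p$ with $A^\intercal p\le v+\Delta/4$, which ends the stage. If $v\le v_*$, the run on $-(A')^\intercal$ ends it in the same way.

A stage thus costs $O(L^9X)$ products and $O(L^8X)$ probes. The initial gap is at most $2\sigma_{\max}$, so there are $O(L)$ stages. The number of probes is polynomial in $N$, so each costs $O(\Lambda)$ products. The total is $O(\Lambda^{10}X)$, and the procedure does not depend on $r$. □

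### 2.1 The single-scale and nonnegative cases

Randomness enters only through the probes, and in two familiar cases it is not needed.

If $|A_{ij}|\le1$, we may take $r=2$ and $B=\mathbf 1\mathbf 1^\intercal$. Probes are then free, and Proposition 2.6 gives a short deterministic route to the exponent $2/3$ of Karmarkar et al. [2026].

If $A\ge0$ and $v\ge v_*>0$, we may apply the proposition to $(A-v\mathbf 1\mathbf 1^\intercal)/(2v)$ with $r=1$ and $B=(A+v\mathbf 1\mathbf 1^\intercal)/(2v)$. Probes are now ordinary products. We obtain $A^\intercal\hat p\le(1+\varepsilon)v$ with $\tilde O(1/\varepsilon)$ of them, the rate of Diakonikolas and Kornowski [2026] for packing programs.

## 3 Lower Bound

The hard game contains a hidden path. It is a chain in the style of Nemirovski and Yudin [1983], in which each action on the path forces weight onto the next. Random products would locate a sparse chain quickly, so we add Gaussian noise. The noise is too small to affect the game, but it masks each link until the algorithm has found the previous one.

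Let $n=t+2$ and $m=m_0n^8$, where $m_0$ is a large universal integer. Both players have the actions $(k,i)$ with $k\le n$ and $i\le m$. Set $i_1=1$, and draw $i_2,\dots,i_n$ independently and uniformly from $\{1,\dots,m\}$. Let $f_k$ be the basis vector of the action $(k,i_k)$. Define

$$S=\sum_{k=1}^{n-1}f_kf_{k+1}^\intercal,\qquad A_0=S-I+\tfrac1n\mathbf 1f_1^\intercal,\qquad A=A_0+\nu Z.$$

Here $Z$ has independent standard Gaussian entries, and

$$\zeta=\frac1{100n^3},\qquad\nu=\frac{\zeta}{\sqrt{2\ln(200n^2m^2)}}.$$

**Lemma 3.1.** *Suppose that $\nu|Z_{ij}|\le\zeta$ for all entries. Then $\sigma_{\max}\le2$ and $\sigma_r\le10n^{-1/r}$ for all $r\in[1,2]$. Moreover, $\mathrm{gap}(\hat p,\hat q)\le1/(4n^2)$ implies $\langle\hat p,f_n\rangle\ge1/(2n)$.*

**Lemma 3.2.** *An algorithm that makes at most $t$ products returns $\hat p$ with $\langle\hat p,f_n\rangle\ge1/(2n)$ with probability at most $1/5$.*

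*Proof of Theorem 1.4.* By a union bound, the assumption of Lemma 3.1 fails with probability at most $2n^2m^2\mathrm e^{-\zeta^2/(2\nu^2)}=1/100$. The two lemmas give the conclusion with probability at least $1-1/100-1/5>3/4$. □

## 4 Computation

Our bounds count products, with exact arithmetic in between. MUSCUT stores a $K\times M$ model and solves explicit convex problems: entropy minimization over a polytope, linear optimization, and bilinear games on $\mathcal X\times\mathcal Y$. We do not claim nearly linear running time, and we have not optimized constants or logarithms.

Signed queries are not essential. A signed vector is a linear combination of two mixed strategies, so restricting queries to mixed strategies at most doubles the cost. The final gap is computed from two products. Failed probes can therefore prevent success, but they cannot cause an incorrect pair to be accepted.

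## 5 Discussion

The number of products needed to solve a game is governed by the moments of the payoffs that its equilibrium strategies face. We close by relating this to the conjecture that prompted it and by examining the definition of the scale.

**The conjecture on MUSCADA.** Corollary 1.3 meets the goal behind Conjecture A.4 of Pérez-Ortiz and Koolen [2022], with a faster rate and a nonasymptotic guarantee. It does not decide the conjecture itself, which concerns the averaged iterates of one pair of uncoupled learners. MUSCUT is centralized.

With known ranges, one could also obtain a bound in terms of $\sigma_{\rm real}$ by deleting the large actions of one player at a time and calling a single-scale solver. Deletion cannot give Theorem 1.2. The identity matrix shows that $\sigma_r$ can be small while every action is needed and meets the largest payoff.

**Why all replies count.** One might hope to measure payoffs only when both players follow their equilibrium strategies. No such bound is possible. Append to the game of Section 3 a column whose entries all equal $\zeta$. Under the assumption of Lemma 3.1, this column is an equilibrium strategy, and every payoff against it equals the value. A solution with gap at most $1/(4n^2)$ must still put weight $1/(2n)$ on the end of the path, so Lemma 3.2 still applies.

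**Open problem.** Our algorithm coordinates the players and uses random probes to learn the scales. Can two uncoupled no-regret learners, each observing only its own loss vectors, reach the rate $\tilde O(\sigma_1/t)$?

## References

Z. Allen-Zhu and L. Orecchia. Nearly linear-time packing and covering LP solvers. *Mathematical Programming*, 175:307–353, 2019.

S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. *Journal of Machine Learning Research*, 20(62):1–37, 2019.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

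P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3):307–323, 2006.

R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. In *COLT*, 2023.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. In *FOCS*, 2025.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv preprint, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. In *COLT*, 2025. Extended version on arXiv.

M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1):229–251, 2004.

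A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

M. F. Pérez-Ortiz and W. M. Koolen. Luckiness in multiscale online learning. In *NeurIPS*, 2022.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. In *NeurIPS*, 2013.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

T. Tsuchiya, H. Luo, and S. Ito. Scale-invariant fast convergence in games. arXiv:2602.11857, 2026.

M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *ICML*, 2006.

N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.

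## A The Cuts Are Deep, Proof of Lemma 2.3

Fix the round and write $s=s_t$. Suppose, for a contradiction, that $(p,q)$ survives all the cuts of the round, with $H_s(p,p_t)\le\delta$ and $H_{\mathbf 1}(q,q_t)\le\delta$.

### A.1 Rounds that end at Step 2

Let $w=\min\{s,By\}$ and $\mu=\langle p_t,w\rangle$. By Lemma 2.2(b), $w_i=s_i$ wherever $\tilde p_i\ne p_{t,i}$. Hence $\mu\ge\langle s,p_t-\tilde p\rangle>16\delta$. By (2), Lemma 2.2(c) and $x\le p_t$,

$$\langle p,w\rangle\le\kappa\|y\|_1\le\mu/4+N^{-3}\le\mu/2.$$

The reverse triangle inequality gives

$$H_s(p,p_t)\ge H_w(p,p_t)\ge\big(\sqrt\mu-\sqrt{\mu/2}\big)^2>\mu/16>\delta,$$

a contradiction.

### A.2 Complete rounds

Now $\langle s,p_t-\tilde p\rangle\le16\delta$. Lemma 2.2(a) and (3) give

$$B^\intercal\tilde p\le W\qquad\text{and}\qquad\mathbf 1+Bq_t\le s.\tag{4}$$

**Splitting into cores and spikes.** Put $a=\min\{p,4\tilde p\}-\tilde p$ and $g=p-\tilde p-a$, so that $0\le g\le p$. Let $d_i=(\sqrt{p_i}-\sqrt{p_{t,i}})^2$.

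If $\tilde p_i=p_{t,i}$, then $a_i^2\le9\tilde p_id_i$ and $g_i\le4d_i$. Otherwise $a_i=0$ and $g_i=p_i\le2p_{t,i}+2d_i$. Summing with weights $s_i$, and treating $q$ in the same way, we obtain

$$\begin{aligned}p&=\tilde p+a+g,&a&\in\mathcal X,&0&\le g\le p,&\langle s,g\rangle&\le36\delta,\\ q&=q_t+b+h,&b&\in\mathcal Y,&0&\le h,&\|h\|_1&\le4\delta.\end{aligned}$$

**The chosen spikes are good against the centers.** By the choice of $h^\circ$,

$$\tilde p^\intercal A(h-h^\circ)\le0.\tag{5}$$

Lemma 2.2(a), applied to $E$, gives $B^\intercal x'\le W$ and $\langle s,x'\rangle\le36W\delta$. The same bounds hold for $g^\circ$. Since $36W\delta<N^4$, no coordinate of $x'$ is at its cap. Lemma 2.2(b) thus yields $c\le By'+y_0's/(36\delta)$. Using $g\le p$, then (2), and then Lemma 2.2(c), we get

$$\langle c,g\rangle\le\langle p,By'\rangle+y_0'\le\kappa(\|y'\|_1+y_0')\le\langle c,x'\rangle+N^{-3}.$$

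We have $(g^\circ)^\intercal Aq_t=-\langle c,x'\rangle$ and $g^\intercal Aq_t\ge-\langle c,g\rangle$. Therefore

$$(g^\circ-g)^\intercal Aq_t\le N^{-3}\le\tau.\tag{6}$$

**Other interactions with spikes are small.** Let $\rho=\delta^{1-1/r}$, so that $\tau=\delta\rho$. Let $r'\in[2,\infty]$ be the conjugate exponent of $r$.

For $b'\in\mathcal Y$, the function $j\mapsto b_j'/q_{t,j}$ is bounded by $3$ in absolute value and has squared $L_2(q_t)$ norm at most $9\delta$. Its $L_{r'}(q_t)$ norm is therefore at most $3\rho$. Since $s\ge1$, the same holds for $i\mapsto a_i'/\tilde p_i$ under $\tilde p$ when $a'\in\mathcal X$. Hölder's inequality and (4) give

$$|(Ab')_i|\le3\rho(Bq_t)_i^{1/r}\le3\rho s_i,\qquad|(A^\intercal a')_j|\le3\rho(B^\intercal\tilde p)_j^{1/r}\le3W\rho.\tag{7}$$

Next, if $g'\ge0$ satisfies $\|g'\|_1\le36W\delta$ and $(B^\intercal g')_j\le W$, then Hölder's inequality gives

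$$|(A^\intercal g')_j|\le W^{1/r}(36W\delta)^{1-1/r}\le6W\rho.\tag{8}$$

This applies to $g^\circ$ for every $j$. If $h^\circ=4\delta e_j$, it also applies to $g$ for that $j$, because the scale cut for $h^\circ$ ensures $(B^\intercal p)_j\le\kappa\le W$. From (7) and (8),

$$\begin{aligned}|(g^\circ)^\intercal Ab|+|g^\intercal Ab^\circ|&\le2\cdot36W\delta\cdot3\rho=216W\tau,\\ |(a^\circ+g^\circ)^\intercal Ah|+|(a+g)^\intercal Ah^\circ|&\le2\cdot9W\rho\cdot4\delta=72W\tau.\end{aligned}\tag{9}$$

**Conclusion.** Expanding both products gives

$$\begin{aligned}(p_t^\circ)^\intercal Aq-p^\intercal Aq_t^\circ={}&\Gamma(a^\circ,b)-\Gamma(a,b^\circ)+\tilde p^\intercal A(h-h^\circ)+(g^\circ-g)^\intercal Aq_t\\&+(g^\circ)^\intercal Ab-g^\intercal Ab^\circ+(a^\circ+g^\circ)^\intercal Ah-(a+g)^\intercal Ah^\circ.\end{aligned}$$

By the exit condition of Step 4 and by (5), (6) and (9), this is at most $325W\tau$. The two cuts of Step 5 require it to be at least $400W\tau$, a contradiction. □

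## B Counting Rounds and Corrections

### B.1 Running maxima, proof of Lemma 2.4

For $z,z'\ge0$, Pinsker's inequality on two points gives

$$\phi(z)+\phi(z')-2\phi\Big(\frac{z+z'}2\Big)\ge\frac{(z-z')^2}{2(z+z')}\ge\frac12\big(\sqrt z-\sqrt{z'}\big)^2.$$

Let $t<t'$. The midpoint $\bar p$ of $p_t$ and $p_{t'}$ lies in the polytope over which $p_t$ minimizes $D_{s_t}$. Since $\phi\ge0$ and $s_{t'}\ge s_t$,

$$\Phi_{t'}-\Phi_t\ge D_{s_t}(p_{t'})-D_{s_t}(p_t)\ge D_{s_t}(p_{t'})+D_{s_t}(p_t)-2D_{s_t}(\bar p)\ge\tfrac12H_{s_t}(p_t,p_{t'}).$$

For the running maximum we use the dyadic argument of Rademacher and Menshov. Let $k=\lceil\log_2t\rceil$. Let $\mathcal I$ consist of the intervals $[1+j2^l,1+(j+1)2^l]\subseteq[1,t]$, with integers $j\ge0$ and $0\le l<k$. Each interval $[1,t']$ with $t'\le t$ is a concatenation of at most $k$ members of $\mathcal I$. By Cauchy–Schwarz,

$$P_{t,i}\le2p_{1,i}+2k\sum_{[t_1,t_2]\in\mathcal I}\big(\sqrt{p_{t_2,i}}-\sqrt{p_{t_1,i}}\big)^2.$$

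Now sum over $i$. Since the scales are at least one, an interval $[t_1,t_2]$ contributes at most $2(\Phi_{t_2}-\Phi_{t_1})$ to the last sum. For each of the $k$ lengths, these contributions telescope to at most $2\Phi_t$. Thus $\|P_t\|_1\le2+4k^2\Phi_t$.

The claims for the column player follow from the same argument with unit scales. □

### B.2 Learning the matrix, proof of Lemma 2.5

Let $\theta=\delta^{-1/r}$. Write $A=A^{\le}+A^{>}$, where $A^{\le}$ keeps the entries of absolute value at most $\theta$. Then

$$(A^{\le}_{ij})^2\le\theta^{2-r}B_{ij}\qquad\text{and}\qquad|A^>_{ij}|\le\theta^{1-r}B_{ij}.$$

For $a\in\mathcal X$ and $b\in\mathcal Y$, Cauchy–Schwarz and (4) give

$$\sum_{ij}B_{ij}|a_ib_j|\le\Big(\sum_{ij}B_{ij}q_{t,j}\frac{a_i^2}{\tilde p_i}\Big)^{1/2}\Big(\sum_{ij}B_{ij}\tilde p_i\frac{b_j^2}{q_{t,j}}\Big)^{1/2}\le9\delta\sqrt W.$$

Since $\theta^{1-r}\delta=\tau$, the matrix $U$ of any correction satisfies $|\langle A^>,U\rangle|\le18W\tau$.

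Because $(a^\circ,b^\circ)$ is a saddle point of $\hat\Gamma$, a correction also satisfies

$$\langle A-\hat A,U\rangle\ge\Gamma(a^\circ,b)-\Gamma(a,b^\circ)>36W\tau.$$

Hence $\langle A^\le-\hat A,U\rangle\ge18\tau$. Moreover, $\Omega_{ij}\ge\tilde p_iq_{t,j}/s_{t,i}$ and the definitions of $\mathcal X$ and $\mathcal Y$ imply $\sum_{ij}U_{ij}^2/\Omega_{ij}\le(18\delta)^2$. Both $U$ and $G$ vanish wherever $\Omega$ does.

We now follow the analysis of the perceptron. Consider

$$V=\sum_{ij}\Big(G_{ij}A^\le_{ij}-\frac{G_{ij}^2}{2\Omega_{ij}}\Big)\le\frac12\sum_{ij}\Omega_{ij}(A^\le_{ij})^2.$$

The quantity $V$ starts at zero and does not decrease when $\Omega$ grows. With $\eta=\tau/(18\delta^2)$, a correction raises it by

$$\eta\langle A^\le-\hat A,U\rangle-\frac{\eta^2}2\sum_{ij}\frac{U_{ij}^2}{\Omega_{ij}}\ge\frac{\tau^2}{2\delta^2}.$$

The number of corrections is therefore at most

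$$\frac{\delta^2\theta^{2-r}}{\tau^2}\sum_{ij}\Omega_{ij}B_{ij}=\frac1\delta\sum_{ij}\Omega_{ij}B_{ij}.\tag{10}$$

It remains to bound the last sum in round $t$. By (3) and the monotonicity of $Q_l$,

$$\Omega_{ij}\le P_{t,i}\max_{l\le t}\frac{Q_{l,j}}{1+(BQ_l)_i}\le P_{t,i}\sum_{l\le t}\frac{Q_{l,j}-Q_{l-1,j}}{1+(BQ_l)_i}.$$

Multiplying by $B_{ij}$ and summing over $j$ yields

$$\sum_j\Omega_{ij}B_{ij}\le P_{t,i}\sum_{l\le t}\frac{(BQ_l)_i-(BQ_{l-1})_i}{1+(BQ_l)_i}\le P_{t,i}\ln\big(1+(BQ_t)_i\big)\le3LP_{t,i}.$$

Sum over $i$ and substitute in (10). □

## C Technical Lemmas

### C.1 Probes, proof of Lemma 2.1

Let $\xi_1,\dots,\xi_M$ be independent with characteristic function $z\mapsto\mathrm e^{-|z|^r}$. Multiply $A$ by the vector $(y_j^{1/r}\xi_j)_j$. The $i$th coordinate of the result has the law of $(By)_i^{1/r}\xi_1$.

By Fourier inversion, the density of $\xi_1$ is at most $\frac1\pi\int_0^\infty\mathrm e^{-z^r}\mathrm dz\le1/\pi$. Hence $\mathbf P\{|\xi_1|<1/2\}\le1/3$. The truncation inequality for characteristic functions gives

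$$\mathbf P\{|\xi_1|>6\}\le3\int_{-1/3}^{1/3}\big(1-\mathrm e^{-|z|^r}\big)\mathrm dz\le\frac13.$$

Repeat the product independently $O(\ln(2KM/\beta))$ times, and let $\mu_i$ be the median of the absolute values of the $i$th coordinate. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,

$$\tfrac12(By)_i^{1/r}\le\mu_i\le6(By)_i^{1/r}\qquad\text{for all }i.$$

Return $(\mu_i/6)^r$, and note that $12^r\le\kappa$. Probes of $B^\intercal$ are implemented in the same way. □

### C.2 Pricing, proof of Lemma 2.2

Let $R=N^4$ and $\lambda=1/(8\kappa^2)$, so that $W=1+5\kappa\lambda^{-1}\ln R$. Start with $x_i=\min\{\bar x_i,R^{-2}\}$, loads $\ell_j=0$, and all rows active. The prices are always $y_j=R^{-2}\mathrm e^{\lambda\ell_j}$. Repeat the following steps.

1. Probe $Ey$. Permanently deactivate every row with $x_i=\bar x_i$ or $(\widehat{Ey})_i\ge c_i$. Stop if no row is active.
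2. Let $d_i=\min\{x_i/W,\bar x_i-x_i\}$ for active rows, and $d_i=0$ for the others. Set $x\leftarrow x+d$ and $\ell\leftarrow\ell+\widehat{E^\intercal d}$.

An active coordinate starts at $R^{-2}$ and grows by the factor $1+1/W$ until it reaches its cap. There are thus $O(W\ln R)=O(L^2)$ iterations. Prices never decrease, so (b) holds at the end.

We prove by induction that (a) holds throughout, together with

$$\|y\|_1\le R^{-1}+2\lambda\kappa\langle x,\min\{c,Ey\}\rangle.\tag{11}$$

Initially $E^\intercal x\le1$ and $\|y\|_1\le R^{-1}$.

If (a) holds before an iteration, then $E^\intercal d\le1$. Since $\mathrm e^z-1\le2z$ on $[0,1]$, the norm $\|y\|_1$ increases by at most $2\lambda\langle d,Ey\rangle$. Active rows have $(Ey)_i\le\kappa c_i$, so this increase is at most $2\lambda\kappa\langle d,\min\{c,Ey\}\rangle$. As $Ey$ only grows, (11) is preserved.

In turn, (11) gives $\|y\|_1\le R^3$, and hence $\ell_j\le5\lambda^{-1}\ln R$. The probe guarantee yields $E^\intercal x\le1+\kappa\ell\le W$, which completes the induction.

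Finally, multiplying (11) by $\kappa$ gives (c). □

## D Proofs for the Lower Bound

### D.1 The equilibria, proof of Lemma 3.1

For strategies $p$ and $q$, write $p_k=\langle p,f_k\rangle$ and $q_k=\langle q,f_k\rangle$. Set $p_0=1/n$ and $q_{n+1}=0$. On the path, for $1\le k\le n$,

$$\langle A_0^\intercal p,f_k\rangle=p_{k-1}-p_k,\qquad\langle A_0q,f_k\rangle=q_1/n-q_k+q_{k+1}.\tag{12}$$

At an action $\alpha$ off the path, $(A_0^\intercal p)_\alpha=-p_\alpha$ and $(A_0q)_\alpha=q_1/n-q_\alpha$. The strategies supported on the path with $p_k=1/n$ and $q_k\propto n+1-k$ show that $A_0$ has value zero. Therefore $|v_*|\le\zeta$, and every equilibrium $(p,q)$ of $A$ satisfies

$$A_0^\intercal p\le2\zeta\qquad\text{and}\qquad A_0q\ge-2\zeta.$$

By (12), $p_k\ge1/n-2n\zeta$ for all $k$. Since $p$ has mass one, each of its coordinates is at most $1/n+2n^2\zeta\le2/n$.

For $q$, (12) gives $q_{k+1}\ge q_k-q_1/n-2\zeta$. Iterating forward yields $q_k\ge q_1(n+1-k)/n-2n\zeta$, and summing over $k$ shows that $q_1\le3/n$. Iterating backward from $q_{n+1}=0$ yields $q_k\le q_1+2n\zeta\le4/n$. Off the path, $q_\alpha\le q_1/n+2\zeta\le4/n$.

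Each row and column of $S-I$ has at most two nonzero entries, of absolute value one. The entries of $A-v_*\mathbf 1\mathbf 1^\intercal$ differ from those of $S-I$ by at most $1/n+2\zeta$. By Minkowski's inequality,

$$\sigma_r\le(8/n)^{1/r}+1/n+2\zeta\le10n^{-1/r}.$$

The entries of $A_0$ lie in $[-1,1]$, so $\sigma_{\max}\le2$.

Finally, if $\mathrm{gap}(\hat p,\hat q)\le1/(4n^2)$, then $A_0^\intercal\hat p\le1/(4n^2)+2\zeta\le1/(2n^2)$. Summing the first identity of (12) over $k$ gives $1/n-\hat p_n\le1/(2n)$. □

### D.2 One link per product, proof of Lemma 3.2

By conditioning on its random seed, we may assume that the algorithm is deterministic. The matrix $-I+\frac1n\mathbf 1f_1^\intercal$ is known, so we may regard the products as products with $Y=S+\nu Z$. By linearity, we may also assume that there are exactly $t$ queries, each a unit vector orthogonal to the earlier queries on the same side.

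We use the standard conditioning argument for Gaussian matrices [Simchowitz et al., 2018]. Before a query, let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the earlier left and right queries, respectively. For a right query $x$, the vector $(I-\Pi)Yx$ is determined by earlier answers. The new information is $\Pi Yx$.

Given the path and the history, $\Pi Z\Pi'$ is a standard Gaussian matrix on the ranges of the two projections. This follows by induction: each query reveals one row or column of this matrix, in a basis determined by the history, and leaves the rest independent. The new information in a right query therefore has conditional law $\mathcal N(\Pi Sx,\nu^2\Pi)$. For a left query, the law is $\mathcal N(\Pi'S^\intercal x,\nu^2\Pi')$.

Let $\mathbf P$ be the joint law of the path and these $t$ observations. Define $\mathbf P'$ in the same way, except that the $l$th observation is drawn with $S$ replaced by

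$$S_l=\sum_{k\le l}f_kf_{k+1}^\intercal.$$

Under $\mathbf P'$, the $l$th query $x_l$ is independent of $i_{l+1},\dots,i_n$. Both $\|(S-S_l)x_l\|_2^2$ and $\|(S-S_l)^\intercal x_l\|_2^2$ are at most $\sum_{k>l}\langle f_k,x_l\rangle^2$. Each of these $f_k$ is uniform in its own block of $m$ coordinates, so the sum has $\mathbf P'$-expectation at most $1/m$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbf P',\mathbf P)\le\frac t{2\nu^2m}.$$

Because $n=t+2$, the output $\hat p$ is independent of $i_n$ under $\mathbf P'$. At most $2n$ of its coordinates can reach $1/(2n)$. By Pinsker's inequality,

$$\mathbf P\Big\{\langle\hat p,f_n\rangle\ge\frac1{2n}\Big\}\le\frac{2n}m+\sqrt{\frac t{4\nu^2m}}.$$

Since $m=m_0n^8$ and $\nu^{-2}=O(n^6\ln(m_0n))$, the right side is at most $1/5$ for a sufficiently large universal $m_0$. □
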